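# Sharp tail bounds for SSP Q-learning for average cost MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the exponential order of the tail of the average cost estimate in SSP Q-learning with fast and slow stepsizes $a(n)$ and $a'(n)$. A small fixed error has probability at most $\exp(-c/\sqrt{a(n)a'(n)})$, which improves the known exponent $1/a(n)$. A matching lower bound holds whenever some cycle avoiding the reference state has mean cost below the optimal average cost. We also show that clipping the slow update raises the exponent to $1/a'(n)$, and we compute the exact constant for a two-state chain.

## I. Introduction

Q-learning [1] was extended to the average cost criterion in [2]. One of the two schemes proposed there, SSP Q-learning, rests on a reduction to stochastic shortest path problems due to Bertsekas [3]. It updates the Q-factors with a stepsize $a(n)$, and an estimate $\lambda_n$ of the optimal average cost $\beta$ with a smaller stepsize $a'(n)$. Building on [5], Haque and Borkar [4] gave a concentration bound for it. For polynomial stepsizes, their bound assigns to an error $\delta$ in $\lambda_n$ an exponent of order $\delta^2/a(n)$. We ask how far this exponent can be improved.

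Later work leaves this open. The bounds for SSP Q-learning in [6] are in mean square. The two time scale concentration bounds of [7], like those of [4], require the fast iterate to be deterministically bounded. The results of [8], [9] allow unbounded iterates but have a single time scale, and [9] lists SSP Q-learning as a direction for future work. For linear schemes, the slow iterate fluctuates on the scale $\sqrt{a'(n)}$ [10], [11], which suggests the exponent $\delta^2/a'(n)$.

We show that the correct exponent is
$$\mathcal I_n(\delta):=\min\Big\{\frac{\delta^2}{a'(n)},\ \sqrt{\frac{\delta}{a(n)a'(n)}}\Big\}.$$
Thus a fixed error is governed by the geometric mean of the two stepsizes. To see where the second term comes from, suppose the chain seldom visits the reference state during $l$ steps. This has probability $e^{-\Theta(l)}$. The Q-factors then drift by about $a(n)l$, and $\lambda_n$, which sums them, moves by about $a(n)a'(n)l^2$.

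A similar mechanism produces square root exponents for the empirical mean of a queue and for the area under a busy period [12], [13]. It differs from the source of the heavy tails in [8], which is expansive sample maps. Here every Q-update is non-expansive.

Section II recalls the algorithm. Section III lists the assumptions and the main results, which are proved in Section IV. Section V solves an example exactly.

## II. Background

### A. Preliminaries

Let $\{X_n\}$ be a controlled Markov chain on a set $S$ of $d$ states, with actions $Z_n$ in a finite set $U$, transition probabilities $p(j|i,u)$ and running cost $k(i,u)$. We write $s=(i,u)$ for a state-action pair, $Y_n=(X_n,Z_n)$ and $\mathcal F_n=\sigma(Y_m,m\le n)$. The norm $\|\cdot\|$ is the max-norm, and operations on vectors are componentwise.

We assume that a reference state $i_0$ is accessible from every state under every stationary policy, and that every state is accessible from $i_0$ under some choice of actions. Let $w(s)$ be the largest expected value of $\min\{n\ge1:X_n=i_0\}$ given $Y_0=s$, and let $H=\|w\|$. Then
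$$w=1+\mathcal Pw,\qquad\text{where}\quad \mathcal Pz(s):=\sum_{j\ne i_0}p(j|s)\max_u z(j,u).$$

### B. SSP Q-learning

Put $V_Q(j)=I\{j\neq i_0\}\min_uQ(j,u)$ and $f(Q)=\min_uQ(i_0,u)$. For $\lambda\in\mathbb R$, let $Q^\lambda(s)$ be the least expected sum of $k-\lambda$ until the next visit to $i_0$. It is the unique solution of
$$Q^\lambda(s)=k(s)-\lambda+\sum_jp(j|s)V_{Q^\lambda}(j).$$
Fix $g>|\beta|$ and let $K=\|k\|+g$. It is standard [2], [3] that, for $-g\le\lambda\le\lambda'\le g$,
$$\|Q^\lambda\|\le KH,\qquad \lambda'-\lambda\le Q^\lambda-Q^{\lambda'}\le H(\lambda'-\lambda),\qquad f(Q^\beta)=0.\tag{1}$$
With $\Gamma$ the projection onto $[-g,g]$, the algorithm is
$$Q_{n+1}(s)=Q_n(s)+a(n)I\{Y_n=s\}\big(k(s)-\lambda_n+V_{Q_n}(X_{n+1})-Q_n(s)\big),\tag{2}$$
$$\lambda_{n+1}=\Gamma\big(\lambda_n+a'(n)f(Q_n)\big).\tag{3}$$
The stepsizes lie in $(0,1]$. They are deterministic, as are $Q_0$ and $\lambda_0\in[-g,g]$. The *clipped scheme* replaces $f(Q_n)$ in (3) by its projection onto $[-1,1]$.

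## III. Main Result

We use the following assumption and terminology.

- Actions may depend arbitrarily on the past, provided that $\mathbb P(Z_n=u\mid\mathcal F_{n-1},X_n)\ge\gamma>0$ for all $u$. Let $\rho$ be $\gamma$ times the least positive transition probability. Then each feasible $l$-step continuation of $\{Y_n\}$ has conditional probability at least $\rho^l$. Any pair can be reached from any other within $d$ steps, and $H$ is bounded in terms of $d$ and $\rho$.

- An interval $[\hat n,n]$ is an *$(a,a')$-window* if $a\le a(m)\le2a$ and $a'\le a'(m)\le2a'$ on it, and
$$\epsilon:=a'/a\le\eta,\qquad a\log(1/a')\le\eta.$$
Here $\eta<1/e$ is the small constant of Theorem 1. These conditions imply $a\le\eta$ and $\log(1/\epsilon)\le\eta/a$.

- The stepsizes are *regular* if, for large $n$, both sequences are non-increasing and fall by at most a factor $2$ on $[n/2,n]$, and
$$\frac{a'(n)}{a(n)}\to0,\qquad a(n)\log\frac1{a'(n)}\to0,\qquad\frac{na'(n)}{\log n}\to\infty.$$
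An example is $a(n)=(n+1)^{-\nu}$, $a'(n)=(n+1)^{-\nu'}$ with $0<\nu<\nu'<1$.

The lower bounds use two conditions on the MDP.

- **(C)** Some feasible cycle of state-action pairs avoids $i_0$ and has mean cost less than $\beta$.
- **(N)** For some stationary policy $v$ that is greedy for $Q^\beta$, and some state $i$ recurrent under $v$, the function $V_{Q^\beta}$ is not constant on the support of $p(\cdot|i,v(i))$.

If all transition probabilities are positive, both hold as soon as $k(i,u)<\beta$ for some $u$ and some $i\ne i_0$.

**Theorem 1.** There are positive constants $\eta,c,C$, depending only on $d,|U|,K,\rho$, with the following properties.

(a) For every $(a,a')$-window $[\hat n,n]$ and every $t>0$,
$$|\lambda_n-\beta|\le Ce^{-ca'(n-\hat n)}(1+\|Q_{\hat n}\|)+C\big(\sqrt a+\sqrt{a't}+aa't^2\big)$$
with conditional probability at least $1-2e^{-t}$ given $\mathcal F_{\hat n}$.

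(b) For the clipped scheme, the same holds without the term $aa't^2$.

**Theorem 2.** Let the stepsizes be regular. There are positive constants $c,C,\delta_0$ such that the following holds for all large $n$ and all $\delta\in[C\sqrt{a(n)},\delta_0]$.

(a) Under (C) and (N),
$$e^{-C\mathcal I_n(\delta)}\le\mathbb P(|\lambda_n-\beta|>\delta)\le e^{-c\mathcal I_n(\delta)}.$$
The upper bound needs neither condition. The lower bound needs only (C) if $\delta^3\ge a'(n)/a(n)$, and only (N) otherwise.

(b) For the clipped scheme, both bounds hold with $\delta^2/a'(n)$ in place of $\mathcal I_n(\delta)$, the lower one under (N).

It was remarked in [4] that square summable stepsizes are not needed. We obtain the exact requirement.

**Corollary.** Assume (C) and regular stepsizes. Then the iterates of (2)–(3) satisfy $\lambda_n\to\beta$ a.s. if and only if $\sqrt{a(n)a'(n)}\,\log n\to0$.

Under (C) and regular stepsizes, $\{Q_n\}$ has no deterministic bound: the path constructed in Lemma 5 takes $\|Q_n\|$ to order $\sqrt{a(n)/a'(n)}$. Hence the pathwise growth condition assumed in [4] fails for these MDPs, and we do not use it. The term $\sqrt a$ is the usual order of the bias of nonsmooth stochastic approximation [14]. We make no claim about smaller deviations.

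## IV. Proof

The constants $c,C$ may change from line to line. They do not depend on $\eta$, which we decrease finitely many times. The following observation takes the place of boundedness.

**Lemma 1.** $\|Q_{m+1}\|\le\|Q_m\|+Ka(m)$.

*Proof.* The updated entry is a convex combination, with weights $1-a(m)$ and $a(m)$, of the old entry and a number of modulus at most $K+\|Q_m\|$. ∎

### A. Estimates for the first iteration

Let $T\ge1$ be a constant chosen below. If $n-\hat n<T/a$, Theorem 1 follows from $|\lambda_n-\beta|\le2g$. Otherwise, cut the window into blocks at times $\hat n=n_0<\dots<n_R=n$, with $T/a\le n_{r+1}-n_r\le4T/a$. Put
$$\zeta_m=\|Q_m-Q^{\lambda_m}\|,\qquad E_r=\zeta_{n_r},\qquad x_r=|\lambda_{n_r}-\beta|.$$

**Lemma 2.** For either scheme there are constants $c_0>0$, $C_0\ge1$ and $\mathcal F_{n_{r+1}}$-measurable variables $\chi_r\in[0,1]$ such that, with $B_r=I\{\chi_r=1\}$,
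$$\mathbb E\big[e^{c_0\chi_r^2/a}\mid\mathcal F_{n_r}\big]\le C_0,\tag{4}$$
$$E_{r+1}\le\tfrac12(1+B_r)E_r+C(\chi_r+\epsilon x_r),\tag{5}$$
$$\zeta_m\le C(E_r+\chi_r+\epsilon x_r),\qquad n_r\le m\le n_{r+1}.\tag{6}$$

*Proof.* We separate the noise as in [15]. Let $\alpha_m(s)=a(m)I\{Y_m=s\}$ and
$$M_{m+1}=V_{Q_m}(X_{m+1})-\sum_jp(j|Y_m)V_{Q_m}(j),$$
$$W_{m+1}=(1-\alpha_m)W_m+\alpha_mM_{m+1},\qquad W_{n_r}=0.$$
Let $\mu=\lambda_{n_r}$. Let $\bar W$ and $\Lambda$ be the maxima of $\|W_m\|$ and $|\lambda_m-\mu|$ over the block.

The martingale $\mathcal M_m=\sum_{j=n_r}^{m-1}\alpha_jM_{j+1}$ satisfies
$$W_{m+1}-\mathcal M_{m+1}=(1-\alpha_m)(W_m-\mathcal M_m)-\alpha_m\mathcal M_m,$$
so $\bar W\le2\max_m\|\mathcal M_m\|$. Lemma 1 gives $|M_{m+1}|\le C(1+E_r)$ on the block, and $\sum a(m)^2\le16Ta$ there. By the maximal Azuma–Hoeffding inequality, $\xi:=\bar W/(1+E_r)$ satisfies
$$\mathbb P(\xi>y\mid\mathcal F_{n_r})\le Ce^{-cy^2/a},\qquad y>0.\tag{7}$$

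Next, $z_m=Q_m-Q^\mu-W_m$ satisfies
$$|z_{m+1}|\le(1-\alpha_m)|z_m|+\alpha_m(\mathcal P|z_m|+\bar W+\Lambda).$$
Since $\mathcal P$ is monotone and sublinear and $w=1+\mathcal Pw$, the vector $v_m=(|z_m|-(\bar W+\Lambda)w)^+$ obeys
$$v_{m+1}\le(1-\alpha_m)v_m+\alpha_m\mathcal Pv_m.$$
Consequently
$$\|v_m\|\le E_r,\qquad \zeta_m\le\|v_m\|+2H(\bar W+\Lambda).\tag{8}$$
By (1), $|f(Q_m)|\le\zeta_m+H(x_r+\Lambda)$, and the slow stepsizes in the block sum to at most $8T\epsilon$. For small $\eta$, (3) and (8) therefore give
$$\Lambda\le C\epsilon(E_r+\bar W+x_r).\tag{9}$$

A bound $v_m\le bw$, with $b\ge0$ a scalar, persists at later times, and it implies
$$v_{m+1}-b(w-1)\le(1-\alpha_m)\big(v_m-b(w-1)\big).$$
Once every pair has been visited at least $1/a$ more times, the bound improves to $b(w-1+e^{-1})\le b(1-\frac1{2H})w$.

Divide the block into $\lceil2H\log4H\rceil$ nearly equal parts. Let $\mathcal N$ be the event that some pair is visited fewer than $1/a$ times in some part. Off $\mathcal N$ we get $\|v_{n_{r+1}}\|\le E_r/4$. At any time, a given pair is visited in the next $d$ steps with conditional probability at least $\rho^d$. For a large enough constant $T$, Azuma's inequality thus gives $\mathbb P(\mathcal N\mid\mathcal F_{n_r})\le Ce^{-c/a}$.

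Set $\chi_r=1$ on $\mathcal N$, and $\chi_r=\min\{1,16H\xi\}$ elsewhere. Integrating the two tail bounds gives (4). If $\chi_r<1$, then $2H\bar W\le(E_r+\chi_r)/8$, and (5) and (6) follow from (8) and (9). If $\chi_r=1$, then Lemma 1 and (1) give $\zeta_m\le E_r+C$ throughout the block, which also implies (5) and (6). ∎

Call block $r$ *bad* if $B_r=1$, and *good* otherwise.

**Lemma 3.** Let $A=4at/c_0$. With conditional probability at least $1-2e^{-t}$ given $\mathcal F_{\hat n}$, for all $1\le l\le R$,
$$\sum_{r=R-l}^{R-1}\chi_r^2\le A+Cal,\qquad\sum_{r=R-l}^{R-1}B_r\le A+\epsilon l.\tag{10}$$

*Proof.* By (4), the first inequality fails for a given $l$ with probability at most $C_0^le^{-4t-c_0Cl}$. This is at most $2^{-l}e^{-t}$ for large $C$.

For the second, put $\omega=c_0/(4a)$. For small $\eta$ we have $\omega\ge2$ and $C_0e^{-\omega}\le\epsilon$. Hence
$$\mathbb P(B_r=1\mid\mathcal F_{n_r})\le C_0e^{-4\omega}\le\epsilon^2,\qquad\mathbb E[e^{2\omega B_r}\mid\mathcal F_{n_r}]\le e^\epsilon.\tag{11}$$
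An integer exceeding $A+\epsilon l$ is at least $(1+A+\epsilon l)/2$. So the second inequality fails with probability at most
$$e^{\epsilon l-\omega(1+A+\epsilon l)}\le\epsilon e^{-\epsilon l}e^{-t}.$$
Summing over $l\ge1$ proves the claim. ∎

### B. Concentration of the second iteration

By (1), both $f(Q^\lambda)$ and its clipped value have the form $-\sigma(\lambda-\beta)$ with $(1+2g)^{-1}\le\sigma\le H$. Since $\Gamma$ is non-expansive and fixes $\beta$,
$$|\lambda_{m+1}-\beta|\le(1-ca'(m))|\lambda_m-\beta|+a'(m)\zeta_m.$$
With (6), this gives
$$x_{r+1}\le(1-c\epsilon)x_r+C_1\epsilon(E_r+\chi_r).\tag{12}$$
In the clipped scheme, $\zeta_m$ may be replaced by $\min\{\zeta_m,2\}$. There the term $E_r$ can be dropped from (12) when block $r$ is bad.

Let $L_r=x_r+4C_1\epsilon E_r$. Combining (5) and (12), we find a constant $\kappa\in(0,1/2]$ such that
$$L_{r+1}\le(1-2\kappa\epsilon)L_r+C\epsilon\chi_r+C\epsilon'B_rE_r,\tag{13}$$
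where $\epsilon'=\epsilon$ for (2)–(3) and $\epsilon'=\epsilon^2$ for the clipped scheme.

*Proof of Theorem 1.* We may assume $\epsilon A\le1$, since otherwise $\sqrt{a't}\ge c$ and the bound is trivial. We work on the event (10).

Let $r=R-l$, and let $N(j,r)$ be the number of good blocks among $j,\dots,r-1$. By (5),
$$E_r\le2^{-N(0,r)}E_0+C\sum_{j=1}^r2^{-N(j,r)}.$$
By (10), $N(j,r)\ge\max\{0,(1-\epsilon)(r-j)-A-\epsilon l\}$. The sum is therefore at most $C(1+A+\epsilon l)$. For the first term, use $2^{-N}\le e^{-\kappa\epsilon N}$ and $N(0,r)\ge R/2-l-A$. This gives
$$E_{R-l}\le Ce^{\kappa\epsilon l}e^{-\kappa\epsilon R/2}E_0+C(1+A+\epsilon l),\qquad0\le l\le R.\tag{14}$$

Now iterate (13) and insert (14). Using $B_r\le\chi_r$ and $1+\epsilon l\le Ce^{\kappa\epsilon l}$, we obtain
$$x_R\le Ce^{-\kappa\epsilon R/2}(x_0+E_0)+C\sum_{l=1}^Re^{-\kappa\epsilon l}\big(\epsilon\chi_{R-l}+\epsilon'AB_{R-l}\big).$$
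Summation by parts and (10) give
$$\sum_le^{-\kappa\epsilon l}\chi_{R-l}^2\le A+Ca/\epsilon,\qquad\sum_le^{-\kappa\epsilon l}B_{R-l}\le A+C.$$
By the Cauchy–Schwarz inequality,
$$x_R\le Ce^{-\kappa\epsilon R/2}(x_0+E_0)+C\sqrt{a+\epsilon A}+C\epsilon'A(A+1).$$
Here $\epsilon R\ge a'(n-\hat n)/(4T)$. The quantities $\epsilon A$ and $\epsilon A^2$ are constant multiples of $a't$ and $aa't^2$. Finally, $\epsilon A$ and $\epsilon^2A^2$ are at most $\sqrt{\epsilon A}$. Both parts follow. ∎

We also need a bound in the mean. Let $\mathcal D_m=|\lambda_m-\beta|+\|Q_m-Q^\beta\|$.

**Lemma 4.** For either scheme and any window with $n-\hat n\ge T/a$,
$$\mathbb E[\mathcal D_n\mid\mathcal F_{\hat n}]\le Ce^{-ca'(n-\hat n)}\mathcal D_{\hat n}+C\sqrt a.$$

*Proof.* All expectations are conditional on $\mathcal F_{\hat n}$. By (4), $\mathbb E\chi_r\le C\sqrt a$. By (11), $\mathbb E[B_rE_r]\le\epsilon^2\mathbb EE_r$. Hence (13) and (5) yield
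$$\mathbb EL_{r+1}\le(1-\kappa\epsilon)\mathbb EL_r+C\epsilon\sqrt a,\qquad\mathbb EE_{r+1}\le\tfrac34\mathbb EE_r+C\sqrt a+C\epsilon\,\mathbb EL_r.$$
Iterate the first inequality and then the second. By (1), $\mathcal D_{n_r}$ and $x_r+E_r$ are within constant factors of each other. ∎

For regular stepsizes, write $a=a(n)$ and $a'=a'(n)$. For large $n$, each interval $[\lceil n/2\rceil,m]$ with $m\le n$ is an $(a,a')$-window, and $\|Q_{\lceil n/2\rceil}\|\le Cn$ by Lemma 1. If $m\ge3n/4$, the transient terms in Theorem 1 and Lemma 4 are therefore $o(\sqrt a)$. In particular,
$$\mathbb E\mathcal D_m\le C\sqrt a,\qquad3n/4\le m\le n.\tag{15}$$
The upper bounds of Theorem 2 follow from Theorem 1 with $t=c\,\mathcal I_n(\delta)$ and $t=c\delta^2/a'$ respectively. The factor $2$ is absorbed because $t\to\infty$ uniformly in $\delta\ge\sqrt a$.

### C. Lower bounds

Constants may now depend on the whole model.

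**Lemma 5.** Assume (C). There are constants $D\ge1$ and $\delta_0>0$ with the following property. Let $\epsilon\le\delta\le\delta_0$ and $l=\lceil D\sqrt{\delta/(aa')}\rceil$, and let $[m_0,m_0+l]$ be an $(a,a')$-window. Then for (2)–(3), on the event $\{\mathcal D_{m_0}\le\delta\}$,
$$\mathbb P(\lambda_{m_0+l}<\beta-\delta\mid\mathcal F_{m_0})\ge\rho^l.$$

*Proof.* It suffices to exhibit one feasible continuation on which $\lambda_{m_0+l}<\beta-\delta$. The constants $c,C$ below do not depend on $D$.

Decomposing the cycle in (C) into simple cycles, we may assume that it consists of pairs $s_1,\dots,s_q$ with distinct states. Let $\bar k$ be its mean cost. Choose $\Delta>0$ with $\bar k\le\beta-2\Delta$ and $|\beta|+\Delta<g$.

We have $al\ge D$ and $D^2\delta\le aa'l^2\le4D^2\delta$. By Lemma 1, along any continuation,
$$\sum_m a'(m)|f(Q_m)|\le Caa'l^2\le CD^2\delta.$$
If $\delta_0$ is small in terms of $D$, then $|\lambda_m-\beta|\le\Delta$ throughout and $\Gamma$ is inactive. The continuation has three stages.

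*Stage 1.* Move to $s_1$ within $d$ steps, and go round the cycle $\lfloor l/(3d)\rfloor$ times. Choose $\phi$ on the cycle with $k(s_i)+\phi(s_{i+1})-\phi(s_i)=\bar k$, indices being modulo $q$. An update at $s_i$ satisfies
$$(Q_{m+1}-\phi)(s_i)\le(1-a(m))(Q_m-\phi)(s_i)+a(m)\big((Q_m-\phi)(s_{i+1})-\Delta\big).$$
So the maximum of $Q_m-\phi$ on the cycle never increases, and it falls by at least $a\Delta$ per lap. All entries of $Q_m$ stay below $C$, and at the end $Q_m(s_1)\le C-cal$.

*Stage 2.* We now carry this value to $i_0$. Take a shortest feasible path of pairs $y_0,\dots,y_h=s_1$ with $y_0$ at state $i_0$. Then $h<d$, and $y_1,\dots,y_h$ avoid $i_0$. Precede it by a path from $s_1$ to $y_0$, to get a closed walk of length at most $2d$. Traverse this walk $N=\lceil1/a\rceil$ times.

Let $\Theta_m$ start at a nonnegative constant that bounds the entries of $Q_m$ from above, and let it grow by $Ka(m)$ at each step of this stage. It stays below $C$. By (2) and induction, $\Psi_m=\Theta_m-Q_m$ is nonnegative and $\Psi_{m+1}\ge(1-2a)\Psi_m$. At a step from $y_i$ to $y_{i+1}$ we have, in addition,
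$$\Psi_{m+1}(y_i)\ge(1-2a)\Psi_m(y_i)+a\Psi_m(y_{i+1}).$$
Expand these inequalities, keeping only the terms in which the $h$ transfers occur in distinct laps. This gives
$$\Psi_{\rm end}(y_0)\ge\binom Nha^h(1-2a)^{2dN}\Psi_{\rm start}(s_1)\ge c\,\Psi_{\rm start}(s_1).$$
Hence $f(Q_m)\le C$ during this stage, and $f(Q_m)\le C-cal$ at its end.

*Stage 3.* Follow the cycle until time $m_0+l$. For large $D$ this takes at least $l/3$ steps. State $i_0$ is not visited, so $f(Q_m)$ does not change.

Summing (3) over the three stages gives
$$\lambda_{m_0+l}-\beta\le\delta+Ca'l-caa'l^2\le\delta-(c-C/D)aa'l^2.$$
The right side is less than $-\delta$ for large $D$. ∎

*Proof of the lower bounds in Theorem 2.* The second term of $\mathcal I_n(\delta)$ attains the minimum exactly when $\delta^3\ge\epsilon$. In that case $\delta\ge\epsilon$, and we apply Lemma 5 with $m_0=n-l$. For large $n$ we have $m_0\ge3n/4$, so (15) gives $\mathbb P(\mathcal D_{m_0}\le\delta)\ge1/2$. Therefore
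$$\mathbb P(\lambda_n<\beta-\delta)\ge\rho^l/2\ge e^{-C\sqrt{\delta/(aa')}}.$$

It remains to prove the bound $e^{-C\delta^2/a'}$ under (N), for either scheme. We use a change of measure. In the row $p(\cdot|i,v(i))$, move a small mass $\vartheta$ from one successor to another at which $V_{Q^\beta}$ is lower, say by $b>0$. Mark the new model by tildes.

The average cost of $v$ becomes $\beta-\vartheta b\,\tilde\mu(i)$, where $\tilde\mu$ is its new stationary law. Thus $\tilde\beta\le\beta-c\vartheta$. Each $Q^\lambda$ solves the new dynamic programming equation with costs changed by $O(\vartheta)$. With (1), this gives
$$|\tilde\beta-\beta|+\|\tilde Q^{\tilde\beta}-Q^\beta\|\le C\vartheta.$$
Choose $\vartheta=C\delta$ so that $\tilde\beta\le\beta-3\delta$.

Let $\tilde{\mathbb P}$ use the new transitions in the last $\lceil D'/a'\rceil$ steps before $n$, and the old ones earlier. The rule for choosing actions is unchanged. For small $\delta_0$, Lemma 4 applies to the new model with uniform constants. Together with (15), it gives
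$$\tilde{\mathbb E}|\lambda_n-\tilde\beta|\le Ce^{-cD'}\delta+C\sqrt a\le\delta,$$
provided $D'$ and $\delta/\sqrt a$ exceed suitable constants. So $\tilde{\mathbb P}(\lambda_n<\beta-\delta)\ge1/2$.

The relative entropy of $\tilde{\mathbb P}$ with respect to $\mathbb P$ on $\mathcal F_n$ is at most $C\delta^2/a'$. By the data processing inequality, it is at least $\frac12\log\big(1/\mathbb P(\lambda_n<\beta-\delta)\big)-\log2$. Since $\delta^2/a'\ge1$, the claim follows. ∎

*Proof of the Corollary.* Sufficiency follows from the upper bound and the Borel–Cantelli lemma.

Conversely, suppose that $\sqrt{a(n)a'(n)}\log n$ is bounded away from zero along a subsequence. For a small fixed $\delta$, the length $l$ in Lemma 5 then satisfies $l\le\log n$ and $\rho^l\ge n^{-1/2}$ along this subsequence.

Place $N\ge cn/\log n$ consecutive intervals of length $l$ in $[3n/4,n]$. By (15) and Markov's inequality, with probability $1-o(1)$ at least half of them begin with $\mathcal D_m\le\delta$. By Lemma 5 and successive conditioning, the probability that none ends with $\lambda_m<\beta-\delta$ is at most $o(1)+(1-n^{-1/2})^{N/2}$, which tends to zero. Hence $\liminf_m\lambda_m\le\beta-\delta$ a.s. ∎

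## V. An Example with the Exact Exponent

### A. A two-state chain

Take states $0$ and $1$, with $i_0=0$ and a single action. State $0$ costs $1$ and always leads to state $1$. State $1$ costs $0$ and is retained with probability $p\in(0,1)$. Then $\beta=(1-p)/(2-p)<1/2$. Let $a(n)=(n+1)^{-\nu}$ and $a'(n)=(n+1)^{-\nu'}$ with $0<\nu<\nu'<1$. As before, write $a=a(n)$, $a'=a'(n)$ and $\epsilon=a'/a$.

**Theorem 3.** If $\delta=\delta_n\to0$ and $\delta/(\sqrt a+\epsilon^{1/3})\to\infty$, then
$$\log\mathbb P(\lambda_n<\beta-\delta)\sim-\log\frac1p\,\sqrt{\frac{(4+\pi)\,\delta}{\beta\,aa'}}.$$

The constant comes from a trade-off. Returns to state $0$ are needed to pass the error in $Q_n(1)$ on to $Q_n(0)$, but each return also shrinks that error. The next lemma gives the best possible balance.

Put $\Xi(\tau)=\tau^2+(1-\tau)^2$ and $S_0=2+\pi/2$. We have $\int_0^1\Xi^{-1}=\pi/2$ and $\int_0^1\Xi^{-2}=1+\pi/2$. With the symmetry $\tau\leftrightarrow1-\tau$, these give
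$$\int_0^1\frac{2-\Xi}{\Xi^2}\,d\tau=S_0,\qquad\int_0^1\frac{\tau^2(2-\Xi)}{\Xi^3}\,d\tau=\frac{S_0}2.\tag{16}$$

**Lemma 6.** Let $\theta:[0,N]\to[0,1]$ be measurable, and let $G(s)=\int_0^s\theta e^{-\theta}$. Then
$$\int_0^N(1-\theta)e^\theta G\,ds\le\frac{N^2}{4+\pi}.$$

*Proof.* The case $G(N)=0$ is trivial. Otherwise we rescale time so that $G(N)=1$. For $\tau,\theta\in[0,1]$,
$$(1-\tau)(1-\theta)e^{\theta-\tau}+\tau\theta e^{\tau-\theta}\le\Xi(\tau),$$
because the $\theta$-derivative of the left side has the sign of $\tau-\theta$.

The function $h(\tau)=(1-\tau)e^{-\tau}/\Xi(\tau)$ decreases from $1$ to $0$, with $h'=-\tau e^{-\tau}(2-\Xi)/\Xi^2$. Choose $\tau=h^{-1}(G(s))$ and divide the inequality by $\Xi(\tau)$. This gives, for almost every $s$,
$$(1-\theta)e^\theta G+\frac{\tau e^\tau}{\Xi(\tau)}\,G'\le1.$$
By a change of variables and (16), the second term integrates to $S_0/2$. The integral in the lemma is thus at most $N-S_0/2\le N^2/(2S_0)$. ∎

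### B. Proof of Theorem 3

Let $\ell=\sqrt{\delta/(aa')}$ and $\sigma_*=\sqrt{(4+\pi)/\beta}$. The hypotheses give $a\ell\to\infty$ and $a'\ell=\sqrt{\epsilon\delta}=o(\delta^2)$. In the variables $q=-Q(1)$ and $y=-Q(0)$, the update (2) at time $m$ reads
$$\begin{aligned}1\to1:&\quad q\leftarrow q+a(m)\lambda_m,\\1\to0:&\quad q\leftarrow(1-a(m))q+a(m)\lambda_m,\\0\to1:&\quad y\leftarrow(1-a(m))y+a(m)(q+\lambda_m-1).\end{aligned}\tag{17}$$
We call the pair of steps $1\to0\to1$ a *return*.

**Lower bound.** Parametrize $s\in[0,S_0]$ by $\tau\in[0,1]$ through $ds=(2-\Xi)\Xi^{-2}d\tau$. Differentiation shows that $\bar q=\tau/\Xi$, $\bar y=\tau^2/\Xi$ and $\varrho=2\Xi/(2-\Xi)$ solve
$$\frac{d\bar q}{ds}=1-\varrho\bar q,\qquad\frac{d\bar y}{ds}=\varrho(\bar q-\bar y),\qquad\bar q(0)=\bar y(0)=0.$$
By (16), $\int\bar y\,ds=S_0^2/(4+\pi)$.

Fix $\sigma>\sigma_*$, and let $l=\lceil\sigma\ell\rceil$ and $m_0=n-l$. By (15), $\mathcal D_{m_0}\le C\sqrt a=o(\delta)$ with probability at least $1/2$. Identify time $m$ with $s=S_0(m-m_0)/l$. Consider the continuation that stays at state $1$, except for one return whenever $a^{-1}\int_0^s\varrho$ crosses an integer. It has $O(1/a)=o(l)$ returns, so its conditional probability is $p^{l(1+o(1))}$.

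By Lemma 1, on this path $\lambda_m=\beta+O(\delta)$, and $(\tilde q,\tilde y):=S_0(q,y)/(\beta al)$ is bounded. Let $\omega_n$ be the measure with mass $a$ at each return. By (17), uniformly in $s$,
$$\tilde q(s)=s-\int_0^s\tilde q\,d\omega_n+o(1),\qquad\tilde y(s)=\int_0^s(\tilde q-\tilde y)\,d\omega_n+o(1).$$
The integrands have uniformly bounded variation, and $\omega_n[0,s]\to\int_0^s\varrho$ uniformly. So $d\omega_n$ can be replaced by $\varrho\,ds$. Gronwall's inequality then gives $(\tilde q,\tilde y)\to(\bar q,\bar y)$ uniformly. Summing (3),
$$\beta-\lambda_n=(1+o(1))\frac{\beta aa'l^2}{4+\pi}=(1+o(1))\frac{\sigma^2}{\sigma_*^2}\,\delta>\delta.$$
Letting $\sigma\downarrow\sigma_*$ proves the lower bound.

**Upper bound.** Fix $\sigma<\sigma_*$ and $\iota<\log(1/p)$. Let $t=D\ell$ with $D>\sigma_*\log(1/p)$. Let $D'$ and $M\ge\max\{2,KH\}$ be large constants, and put $\hat n=n-\lceil D'/a'\rceil$. For this $t$, the quantity $A$ of Lemma 3 satisfies $\epsilon A=o(\delta^2)$.

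Outside an event of probability $Cne^{-t}=o(e^{-\iota\sigma\ell})$, the following hold.

- By Theorem 1, $|\lambda_m-\beta|\le C_2\delta$ for all $m\in[3n/4,n]$. The constant $C_2$ does not depend on $D'$ or $M$.
- By (14) for the window $[\lceil n/2\rceil,\hat n]$, we have $\zeta_{\hat n}\le C(1+A)$.
- The bounds (10) hold for the window $[\hat n,n]$, which has $O(1/\epsilon)$ blocks.

*Step 1: only large values of $y_m$ matter.* Since $|f(Q^{\lambda_m})|\le M$,
$$f(Q_m)\ge f(Q^{\lambda_m})-\min\{\zeta_m,3M\}-y_mI\{y_m>2M\}.$$
Summing (5) over the blocks of $[\hat n,n]$ gives $\sum_r(1-B_r)E_r=O(1+A+\sum_r\chi_r)$. By (10) and the Cauchy–Schwarz inequality, $\epsilon\sum_r\chi_r=O(\sqrt{a+\epsilon A})=o(\delta)$. Using (6) on good blocks and the bound $3M$ on bad ones, we get $\sum_ma'(m)\min\{\zeta_m,3M\}=o(\delta)$. Now (1) and (3) yield
$$\beta-\lambda_n\le C_2e^{-D'}\delta+o(\delta)+(1+o(1))\,a'\sum_{m=\hat n}^{n-1}y_mI\{y_m>2M\}.\tag{18}$$

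*Step 2: large values need long stretches with few returns.* Starting from the first visit to state $1$ after time $n-n/\log n$, split the path into *moves*. A move is a step $1\to1$ or a return, and the moves are i.i.d. Let $(q_j,y_j)$ now denote the positive parts of $(q,y)$ at the start of move $j$.

By (17), there is $b=(\beta+o(1))a\le a$ such that, up to time $n$, the pair $(q_{j+1},y_{j+1})$ is at most $(q_j+b,y_j)$ after a step $1\to1$. After a return it is at most $\mathcal R_\alpha(q_j+b,y_j)$, where $\alpha\ge a$ is the second stepsize of the return and
$$\mathcal R_\alpha(q,y)=(1-\alpha)(q,\ y+\alpha q).$$

Let $\Sigma_j=2q_j+y_j$. Each move adds at most $2b$ to it, and a return then multiplies it by at most $1-a/2$. A *run* is a maximal interval of moves that begin before time $n$ and have $\Sigma_j>M$. Call an interval of $N$ moves *sparse* if $N\ge1/a$ and it contains at most $5N/M$ returns.

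Consider a run of $N$ moves that does not contain the first move. It starts with $\Sigma_j\le M+2b$. Following $\log\Sigma_j$ shows that it has at most $1+4N/M$ returns. So it is sparse if $N\ge1/a$, and otherwise $y_j\le2M$ throughout it. A run containing the first move starts with $\Sigma_j\le Cn$, so it can have $O(a^{-1}\log n)$ more returns. If it lasts until $\hat n$, it is still sparse, and it is longer than $\sigma\ell$.

Fix $\iota'\in(\iota,\log(1/p))$. For large $M$, Chernoff's bound shows that a given interval of $N$ moves is sparse with probability at most $e^{-\iota'N}$. Summing over families of disjoint intervals, the probability that disjoint sparse intervals have total length at least $\sigma\ell$ is at most
$$e^{-\iota\sigma\ell}\big(1+e^{-(\iota'-\iota)/a}\big)^{n^2}\le2e^{-\iota\sigma\ell}.$$
Exclude this event too. The sum in (18) then comes from sparse runs that start with $\Sigma_j\le2M$ and have total length less than $\sigma\ell$.

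*Step 3: the area under a run.* For $q,y\ge0$, define
$$J(q,y)=\sup_{\theta\ge0}e^{-\theta}(y+\theta q).$$
This function is non-decreasing and at most $2q+y$. Also $J\circ\mathcal R_\alpha\le J$, because $1-\alpha\le e^{-\alpha}$. For $q>0$ the supremum is attained at $\theta=(1-y/q)^+$, and there $y=(1-\theta)e^\theta J$.

Let $\theta_j$ be the maximizer at $(q_j+b,y_j)$. Then
$$J(q_{j+1},y_{j+1})\le J(q_j+b,y_j)\le J(q_j,y_j)+b\,\theta_je^{-\theta_j},$$
$$y_j=(1-\theta_j)e^{\theta_j}J(q_j+b,y_j).$$
Apply Lemma 6 to the step function with values $\theta_j$. Over a run of $N$ moves, this gives
$$\sum_jy_j\le\frac{bN^2}{4+\pi}+(2M+b)N.$$
A return occupies two time steps, so its value $y_j$ is counted twice in (18). This adds at most $(5N/M)(M+2bN)$. Summing over runs, (18) becomes
$$\frac{\beta-\lambda_n}\delta\le C_2e^{-D'}+\frac{\sigma^2}{\sigma_*^2}+\frac{10\beta\sigma^2}M+o(1).$$
The right side is less than $1$ for large $D'$, $M$ and $n$. Hence $\mathbb P(\lambda_n<\beta-\delta)\le3e^{-\iota\sigma\ell}$ for large $n$. Letting $\sigma\uparrow\sigma_*$ and $\iota\uparrow\log(1/p)$ completes the proof. ∎

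The exact constant for a general MDP remains open. So does the extension of Theorem 2 to slow stepsizes of order $1/n$.

## References

[1] C. J. C. H. Watkins, "Learning from delayed rewards," Ph.D. dissertation, King's College, Cambridge, 1989.

[2] J. Abounadi, D. Bertsekas, and V. S. Borkar, "Learning algorithms for Markov decision processes with average cost," *SIAM J. Control Optim.*, vol. 40, pp. 681–698, 2001.

[3] D. P. Bertsekas, "A new value iteration method for the average cost dynamic programming problem," *SIAM J. Control Optim.*, vol. 36, pp. 742–759, 1998.

[4] S. U. Haque and V. S. Borkar, "Concentration bounds for SSP Q-learning for average cost MDPs," arXiv:2206.03328, 2022.

[5] S. Chandak, V. S. Borkar, and P. Dodhia, "Concentration of contractive stochastic approximation and reinforcement learning," arXiv:2106.14308, 2021.

[6] S. Chandak, S. U. Haque, and N. Bambos, "Finite-time bounds for two-time-scale stochastic approximation with arbitrary norm contractions and Markovian noise," arXiv:2503.18391, 2025.

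[7] R. Singh, V. S. Borkar, and E. Moulines, "Finite-time concentration and convergence rates for projected two-time-scale stochastic approximation with Markov noise," arXiv:2609.34791, 2026.

[8] Z. Chen, S. T. Maguluri, and M. Zubeldia, "Concentration of contractive stochastic approximation: Additive and multiplicative noise," arXiv:2303.15740, 2023.

[9] S. Chandak, "Concentration and mean-square bounds for contractive stochastic approximation: A unified elementary approach," arXiv:2607.17595, 2026.

[10] V. R. Konda and J. N. Tsitsiklis, "Convergence rate of linear two-time-scale stochastic approximation," *Ann. Appl. Probab.*, vol. 14, pp. 796–819, 2004.

[11] G. Dalal, B. Szörényi, and G. Thoppe, "A tale of two-timescale reinforcement learning with the tightest finite-time bound," in *Proc. AAAI*, 2020.

[12] J. Blanchet, P. W. Glynn, and S. Meyn, "Large deviations for the empirical mean of an M/M/1 queue," *Queueing Systems*, vol. 73, pp. 425–446, 2013.

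[13] K. R. Duffy and S. P. Meyn, "Large deviation asymptotics for busy periods," *Stochastic Systems*, vol. 4, pp. 300–319, 2014.

[14] Y. Zhang, D. Huo, Y. Chen, and Q. Xie, "Prelimit coupling and steady-state convergence of constant-stepsize nonsmooth contractive SA," in *Proc. ACM SIGMETRICS*, 2024.

[15] J. N. Tsitsiklis, "Asynchronous stochastic approximation and Q-learning," *Machine Learning*, vol. 16, pp. 185–202, 1994.
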